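# The L¹-tracking functional of the planar Robin problem with arbitrary data: differentiability and sharp size of the singular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u_\varphi$ solve a Robin problem with coefficient $\varphi$ and nonnegative flux in a planar Jordan domain of class $\mathcal C^{1,\beta}$. Let $\mathcal F(\varphi)$ be the $L^1$ distance, on a boundary arc $M$, from $u_\varphi$ to data $f$. Chaabane, Ferchichi and Kunisch proved that $\mathcal F$ is differentiable, away from the true coefficient, when the data are exact. We remove the hypothesis on the data. For every $f\in L^1(M)$ the functional is Fréchet differentiable outside an at most countable set, and every such set occurs.

We then determine how large the set of points at which $\mathcal F$ is not $\mathcal C^{1,\alpha}$ can be, for $0<\alpha\le1$. Write $1/\alpha=m+\theta$ with $m$ an integer and $0<\theta\le 1$. In any finite-dimensional affine family of coefficients whose directions include a weak Chebyshev space of dimension at least $1/\alpha$, this set has Hausdorff codimension at least $m-\frac{1-\theta}{1+\theta}$. Equality holds for a residual set of data. For exact data we also find the best Hölder exponent of the derivative at each point other than the true coefficient.

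## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Jordan domain of class $\mathcal C^{1,\beta}$, $0<\beta<1$, with arc length $\sigma$ on its boundary. Two points divide $\partial\Omega$ into open arcs $\Gamma_1$ and $\Gamma_2$. Measurements are taken on a nonempty open arc $M$ with $\overline M\subset\Gamma_1$. We fix a flux $\Phi\in\mathcal C_0^0(\Gamma_1)$ with $\Phi\ge0$ and $\Phi\not\equiv0$. For $\varphi\in X=L^\infty(\Gamma_2)$, the direct problem is

$$(RP)\qquad \Delta u=0\ \text{ in }\Omega,\qquad \partial_nu=\Phi\ \text{ on }\Gamma_1,\qquad \partial_nu+\varphi u=0\ \text{ on }\Gamma_2 .$$

It has a unique weak solution $u_\varphi$ when $\varphi$ belongs to

$$\mathcal U=\{\varphi\in X:\ A_\varphi\text{ is coercive on }H^1(\Omega)\},\qquad A_\varphi(u,v)=\int_\Omega\nabla u\cdot\nabla v+\int_{\Gamma_2}\varphi uv\,d\sigma .$$

The set $\mathcal U$ is open and convex. It contains the whole admissible set $\Phi_{ad}=\{\varphi\in X:\varphi\ge0,\ \varphi\not\equiv0\}$ of [5]. Given $f\in L^1(M)$, we study

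$$\mathcal F(\varphi)=\int_M|u_\varphi-f|\,d\sigma,\qquad \varphi\in\mathcal U .$$

The main theorem of Chaabane, Ferchichi and Kunisch [5, Theorem 10] concerns exact data, $f=u_{\varphi_{inv}}|_M$. It gives differentiability of $\mathcal F$ in the interior of $\Phi_{ad}$. The point $\varphi_{inv}$ must be excepted, as it is in the lemma on which their proof rests. For general data they obtain Newton differentiability.

After some preparation in Section 1, we show in Section 2 that exactness can be dropped. For every $f\in L^1(M)$, the functional $\mathcal F$ is Fréchet differentiable at all but countably many points of $\mathcal U$. Every at most countable subset of $\mathcal U$ is the exceptional set for some $f$ (Theorem 1).

Section 3 contains the main results. For $0<\alpha\le1$, say that $\mathcal F$ is $\mathcal C^{1,\alpha}$ at $\varphi$ if

$$\mathcal F(\varphi+h)=\mathcal F(\varphi)+\Lambda h+O(\|h\|_X^{1+\alpha})\qquad(h\to0\text{ in }X)$$

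for some $\Lambda\in X^*$. Let $E_\alpha\subset\mathcal U$ be the set where this fails, and put

$$\gamma(\alpha)=m-\frac{1-\theta}{1+\theta},\qquad\text{where }\ \frac1\alpha=m+\theta,\quad m\in\{0,1,2,\dots\},\quad 0<\theta\le1. \tag{1}$$

The function $\gamma$ is continuous and strictly decreasing. It equals $2(1-\alpha)$ on $[\frac12,1]$, and $\gamma(1/p)=p-1$ for integers $p\ge1$. Let $V\subset X$ be an $n$-dimensional space containing a weak Chebyshev space of dimension $k\ge1/\alpha$, for instance the step functions on $k$ consecutive arcs. We prove that

$$\dim_H\big(E_\alpha\cap(\varphi_0+V)\big)\le n-\gamma(\alpha)$$

for all $\varphi_0\in\mathcal U$ and all $f\in L^1(M)$ (Theorem 2). For given $\varphi_0$ and $V$, equality holds for a residual set of data, simultaneously for all $\alpha\in[1/k,1]$ (Theorem 3). Section 4 returns to exact data and gives the best Hölder exponent of the derivative at each $\varphi\ne\varphi_{inv}$ (Theorem 4).

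Since [5], identifiability of bounded Robin coefficients has been studied by Baratchart, Bourgeois and Leblond [2]. Clason and Jin [7] treated $L^1$ fitting with noisy data by smoothing and a semismooth Newton method. For inexact data we know of no earlier bound on the singular sets of $\mathcal F$ beyond those valid for all semiconvex functions. In $n$ variables such a function can fail to be differentiable on a hypersurface. Its points of Hölder exponent $1+\alpha$ can form a set of dimension $n-1+\alpha$, by Buczolich and Seuret [3]. Thus convex analysis gives codimension at most one, whereas $\gamma(\alpha)\to\infty$ as $\alpha\to0$.

Several of our tools have a history. The role of the coincidence set in differentiating the $L^1$ norm is classical [11]. Lemma 2 is a variation-diminishing property of a familiar kind, proved by a nodal argument; compare Alessandrini [1] and Ingerman and Morrow [9]. When $n=k$, Lemma 3 shows that the traces of the states, after subtraction of a fixed function, form a cinematic family of curves in the sense of Zahl [15]. His estimates measure the overlap of such curves with respect to area, while we need the overlap along one arbitrary graph. Taking divided differences at well-separated points is a standard device for sublevel set estimates [4]. The energy computation in Lemma 6 is adapted from the theory of random covering sets [10, 13].

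The reason for choosing an $L^1$ cost is its robustness against outliers [5, 6], so inexact data are the case for which it is intended. Theorems 1 and 2 need no assumption on the size or structure of the error.

## 1 Positivity and oscillation properties of the state

Let $\Psi$ map the unit disc conformally onto $\Omega$. By the Kellogg–Warschawski theorem [14, Chapter 3], $\Psi$ extends to a $\mathcal C^1$ diffeomorphism of the closures. We identify $\Gamma_1$ with an open interval through $t\mapsto\Psi(e^{it})$. Then $\overline M$ becomes a compact interval $I$ of length less than $2\pi$. Lebesgue measure in $t$ is denoted by $|\cdot|$ and is comparable to $\sigma$. Derivatives and multiplicities on $\Gamma_1$ refer to $t$.

For $\varphi\in\mathcal U$ and $q\in L^2(\Gamma_2)$, define $R_\varphi q\in H^1(\Omega)$ by

$$A_\varphi(R_\varphi q,v)=\int_{\Gamma_2}qv\,d\sigma\qquad\text{for all }v\in H^1(\Omega).$$

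Since $A_\varphi$ is affine in $\varphi$ and inversion of operators is smooth, $\varphi\mapsto u_\varphi$ is a $\mathcal C^\infty$ map from $\mathcal U$ to $H^1(\Omega)$. Denoting its derivative by $u^1_\varphi$, we have

$$u_\psi-u_\varphi=R_\varphi\big((\varphi-\psi)u_\psi\big),\qquad u^1_\varphi(h)=-R_\varphi(hu_\varphi). \tag{2}$$

Let $u_*$ be the state for the constant coefficient $1$, and put $v_\varphi=(u_\varphi-u_*)|_I$.

**Lemma 1** *Let $\varphi\in\mathcal U$.*

*(a) $u_\varphi>0$ a.e. on $\partial\Omega$.*

*(b) For $q\in L^2(\Gamma_2)\setminus\{0\}$, the function $w=R_\varphi q$ is continuous on $\overline\Omega$. There is a holomorphic function $H\not\equiv0$ on the strip $\{\operatorname{Re}z\in\Gamma_1\}$, real on the real axis, such that $w(\Psi(e^{iz}))=\operatorname{Re}H(z)$ for $\operatorname{Im}z\ge0$. In particular, $w$ has finitely many zeros in $I$.*

*(c) For each $j$, the map $\psi\mapsto v_\psi$ is $\mathcal C^\infty$ from $\mathcal U$ to $\mathcal C^j(I)$.*

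**Proof:** (a) Write $u=u_\varphi$. Testing with the negative part of $u$ gives $u\ge0$. As $u\not\equiv0$, it is positive in $\Omega$. Testing with $1/(u+\varepsilon)$, $0<\varepsilon<1$, gives

$$\int_\Omega|\nabla\log(u+\varepsilon)|^2=\int_{\Gamma_2}\frac{\varphi u}{u+\varepsilon}\,d\sigma-\int_{\Gamma_1}\frac{\Phi}{u+\varepsilon}\,d\sigma\le\|\varphi\|_{L^1(\Gamma_2)} .$$

The functions $\log(u+\varepsilon)$ are uniformly bounded on a closed disc inside $\Omega$. By the Poincaré and trace inequalities they are bounded in $L^2(\partial\Omega)$. Fatou's lemma gives (a).

(b) The harmonic function $w\circ\Psi$ has normal derivative in $L^2$ of the circle. Its Fourier coefficients are therefore summable, which gives continuity.

In the upper half of the strip, $w(\Psi(e^{iz}))$ is harmonic with zero weak Neumann data on the base. Its even reflection is harmonic, hence the real part of a holomorphic function $H$. Since $H'$ is real on the base, we may take $H$ real there. If $H\equiv0$, then $w\equiv0$ and $q=0$.

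(c) The function $u_\psi-u_*$ lies in the closed subspace of $H^1(\Omega)$ consisting of harmonic functions with zero Neumann data on $\Gamma_1$. By reflection and interior estimates, restriction to $I$ maps this subspace boundedly into $\mathcal C^j(I)$. ■

We say that $q$ has *at most $p$ sign changes* if removing at most $p$ points cuts $\Gamma_2$ into open arcs on each of which $q\ge0$ a.e. or $q\le0$ a.e.

**Lemma 2** *Let $\varphi\in\mathcal U$, and let $q\in L^2(\Gamma_2)\setminus\{0\}$ have at most $p$ sign changes. Then $w=R_\varphi q$ has at most $p$ zeros on $\Gamma_1$, counted with multiplicity.*

**Proof:** Label each of the arcs in the definition with a sign $\pm$ such that $\pm q\ge0$ a.e. on it.

**Step 1:** Let $D$ be a component of $\{x\in\overline\Omega:w(x)\ne0\}$. It is relatively open and path connected. The function $w\chi_D$ is continuous on $\overline\Omega$ and locally Lipschitz in $\Omega$, with gradient $\chi_D\nabla w$ a.e. It is thus a nonzero element of $H^1(\Omega)$, and

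$$0<A_\varphi(w\chi_D,w\chi_D)=A_\varphi(w,w\chi_D)=\int_{\Gamma_2\cap D}qw\,d\sigma .$$

Hence $D$ meets an arc whose label is the sign of $w$ in $D$.

**Step 2:** Take finitely many zeros on $\Gamma_1$, with multiplicities $p_i$ and total multiplicity $Z$. Near the $i$-th zero, $H=\pm\zeta^{p_i}$ in a conformal coordinate $\zeta$ that is real and increasing on the real axis. Remove from $\overline\Omega$ small half-discs $\{|\zeta|<\varepsilon,\ \operatorname{Im}\zeta\ge0\}$ with disjoint closures. What remains is a closed Jordan domain $\overline{\Omega'}$, bounded by $\overline{\Gamma_2}$ and an arc $\Gamma_1'$.

On the $i$-th half-circle, $w=\pm\varepsilon^{p_i}\cos(p_i\arg\zeta)$ changes sign $p_i$ times. So there are points $x_0,\dots,x_Z$, in this order on $\Gamma_1'$, at which $w$ is nonzero with alternating signs. By Step 1, a path on which $w\neq0$ joins $x_j$ to a point $y_j\in\Gamma_2$ lying in an arc labelled by the sign of $w(x_j)$. These paths avoid the centres of the half-discs, and radial projection onto the half-circles preserves the sign of $w$. We may therefore take the paths in $\overline{\Omega'}$.

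Consecutive paths are disjoint, because $w$ has opposite signs on them. By the Jordan curve theorem their endpoints are not interlaced on $\partial\Omega'$. Thus $y_0,\dots,y_Z$ is strictly monotone along $\Gamma_2$. The labels alternate, so these points lie in $Z+1$ different arcs, and $Z\le p$. ■

**Definition 1** *A finite-dimensional space $V\subset X$ has order $k\geq1$ if it contains a weak Chebyshev space of dimension $k$, that is, a $k$-dimensional subspace $V_0$ whose elements have at most $k-1$ sign changes. A slice of dimension $n$ and order $k$ is a set*

$$U=\mathcal U\cap(\varphi_0+V),$$

*where $\varphi_0\in\mathcal U$ and $V$ has dimension $n$ and order $k$.*

Examples of $V_0$ are the polynomials of degree less than $k$ in arc length, the step functions of a partition into $k$ arcs, and the continuous piecewise linear functions on a mesh with $k$ nodes. Nothing is required of the rest of $V$.

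We identify a slice with an open subset of Euclidean space $\mathbb R^n$. Let $\pi:V\to\mathbb R^{n-k}$ be linear with kernel $V_0$. For $\mathbf t=(t_0,\dots,t_{k-1})\in I^k$, define

$$T_{\mathbf t}(\varphi)=\big(v_\varphi[t_0],\ v_\varphi[t_0,t_1],\ \dots,\ v_\varphi[t_0,\dots,t_{k-1}],\ \pi(\varphi-\varphi_0)\big)\in\mathbb R^n .$$

Brackets denote divided differences, and repeated nodes are allowed. The coordinates are numbered from $0$ to $n-1$.

**Lemma 3** *The derivative $DT_{\mathbf t}(\varphi)$ is invertible for all $\varphi\in U$ and $\mathbf t\in I^k$. Each point of $U$ is the centre of a closed ball $B\subset U$ on which the maps $T_{\mathbf t}$ are bi-Lipschitz, uniformly in $\mathbf t$.*

**Proof:** If $DT_{\mathbf t}(\varphi)h=0$, then $h\in V_0$ and $u^1_\varphi(h)$ has at least $k$ zeros counted with multiplicity. By Lemma 1(a), $hu_\varphi$ has at most $k-1$ sign changes. Lemma 2 and (2) force $hu_\varphi=0$, so $h=0$.

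By Lemma 1(c), $DT_{\mathbf t}(\varphi)$ is jointly continuous in $(\mathbf t,\varphi)$. Fix $\varphi$. Since $I^k$ is compact, there are $c>0$ and a ball $B$ centred at $\varphi$ such that

$$|DT_{\mathbf t}(\varphi)h|\ge2c|h|,\qquad \|DT_{\mathbf t}(\psi)-DT_{\mathbf t}(\varphi)\|\le c$$

for all $\mathbf t\in I^k$, $h\in V$ and $\psi\in B$. Integration along segments completes the proof. ■

## 2 Differentiability of the functional $\mathcal F$ for arbitrary data

Let $f\in L^1(M)$ and fix a Borel representative $g$ of $f-u_*$ on $I$. We always read $u_\varphi-f$ as $v_\varphi-g$. Put

$$S_\varphi=\{t\in I:u_\varphi(t)=f(t)\},\qquad \omega_\varphi(\delta)=\big|\{t\in I:|u_\varphi(t)-f(t)|\le\delta\}\big| .$$

With the convention $\operatorname{sign}0=0$, define $G(\varphi)\in X^*$ by

$$G(\varphi)h=\int_M\operatorname{sign}(u_\varphi-f)\,u^1_\varphi(h)\,d\sigma .$$

The next lemma shows that $\omega_\varphi$ determines the regularity of $\mathcal F$ at $\varphi$.

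**Lemma 4** *(a) Each point of $\mathcal U$ has a neighbourhood in which, with $d=\|\psi-\varphi\|_X$ and a fixed constant $C$,*

$$|\mathcal F(\psi)-\mathcal F(\varphi)-G(\varphi)(\psi-\varphi)|\le Cd\,\big(\omega_\varphi(Cd)+d\big), \tag{3}$$

$$\|G(\psi)-G(\varphi)\|_{X^*}\le C\big(\omega_\varphi(Cd)+d\big). \tag{4}$$

*(b) Let $\varphi\in\mathcal U$ and let $V$ have order $k\ge1$. There are $h\in V$ and $c,C>0$ such that, for small $\varepsilon>0$,*

$$\mathcal F(\varphi+\varepsilon h)+\mathcal F(\varphi-\varepsilon h)-2\mathcal F(\varphi)\ge c\varepsilon\,\omega_\varphi(c\varepsilon)-C\varepsilon^2 . \tag{5}$$

**Proof:** (a) Put $r=u_\varphi-f$ and $e=v_\psi-v_\varphi$. By Lemma 1(c), $|e|\le Cd$ and $|e-u^1_\varphi(\psi-\varphi)|\le Cd^2$ on $I$. Estimate (3) follows from

$$0\le|r+e|-|r|-e\operatorname{sign}r\le2|e|\,\chi_{\{|r|\le|e|\}} .$$

For (4), note that $\operatorname{sign}(r+e)=\operatorname{sign}r$ where $|r|>|e|$, and that $u^1_\psi-u^1_\varphi$ has norm at most $Cd$ from $X$ to $\mathcal C(I)$.

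(b) Choose $h\in V_0\setminus\{0\}$ such that $e=u^1_\varphi(h)$ vanishes at $k-1$ prescribed points of $\Gamma_1\setminus I$. By Lemma 2 it has no other zero on $\Gamma_1$, so $\min_I|e|>0$. On $I$ we have $u_{\varphi\pm\varepsilon h}=u_\varphi\pm\varepsilon e+O(\varepsilon^2)$ uniformly, and

$$|r+\varepsilon e|+|r-\varepsilon e|-2|r|=2(\varepsilon|e|-|r|)_+ .$$

Integration gives (5). ■

The constants form a space of order $1$. Hence (3) and (5) show that, for $0<\alpha\le1$,

$$\varphi\in E_\alpha\iff\limsup_{\delta\to0^+}\delta^{-\alpha}\omega_\varphi(\delta)=\infty . \tag{6}$$

They also show that, for any slice $U$, the set $E_\alpha\cap U$ is exactly the set where the restriction $\mathcal F|_U$ fails to be $\mathcal C^{1,\alpha}$.

**Theorem 1** *Let $f\in L^1(M)$. The set $N_f=\{\varphi\in\mathcal U:\sigma(S_\varphi)>0\}$ is at most countable, and*

$$\sum_{\varphi\in N_f}\sigma(S_\varphi)\le\sigma(M).$$

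*At every $\varphi\in\mathcal U\setminus N_f$, the functional $\mathcal F$ is Fréchet differentiable with derivative $G(\varphi)$, and $G:\mathcal U\to X^*$ is continuous. At the points of $N_f$, $\mathcal F$ is not Gâteaux differentiable.*

*Conversely, every at most countable subset of $\mathcal U$ equals $N_f$ for some $f\in L^1(M)$.*

**Proof:** If $\varphi\ne\psi$, then $(\varphi-\psi)u_\psi\neq0$ by Lemma 1(a). By (2) and Lemma 1(b), $u_\varphi=u_\psi$ at only finitely many points of $I$. Hence $S_\varphi\cap S_\psi$ is finite. Every finite sum of the numbers $\sigma(S_\varphi)$ is therefore at most $\sigma(M)$, which proves the inequality and the countability of $N_f$.

Since $\omega_\varphi(\delta)\to|S_\varphi|$ as $\delta\to0$, the assertions on differentiability and continuity follow from (3), (4) and (5).

For the converse, $f=-1$ gives $N_f=\emptyset$. Given a finite or infinite sequence $\varphi_1,\varphi_2,\dots$ in $\mathcal U$, choose disjoint open arcs $M_j\subset M$, $j\ge2$, of total length less than $\sigma(M)$, with $\int_{M_j}u_{\varphi_j}\,d\sigma\le2^{-j}$. Let $f=u_{\varphi_j}$ on $M_j$ and $f=u_{\varphi_1}$ on the rest of $M$. Then $f\in L^1(M)$ and each $\varphi_j$ belongs to $N_f$. For any other $\varphi$, the set $S_\varphi$ lies, up to a null set, in the countable set $\bigcup_j\{u_\varphi=u_{\varphi_j}\}$. ■

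## 3 Hausdorff dimension of the sets $E_\alpha$

Throughout this section, $U$ is a slice of dimension $n$ and order $k$. The function $\varphi\mapsto\omega_\varphi(\delta)$ is upper semicontinuous. By (6) and monotonicity in $\delta$,

$$E_\alpha=\Big\{\varphi\in\mathcal U:\ \sup_{j\ge1}2^j\omega_\varphi(2^{-j/\alpha})=\infty\Big\}. \tag{7}$$

So the sets $E_\alpha\cap U$ are Borel, and they increase with $\alpha$.

We use two standard facts [12, Chapter 8]. A Borel subset of $\mathbb R^n$ of dimension greater than $s$ carries a probability measure giving mass at most $Cr^s$ to every ball of radius $r$ (Frostman's lemma). A probability measure $\mu$ with $\iint|x-y|^{-s}d\mu(x)\,d\mu(y)<\infty$ vanishes on every Borel set of dimension less than $s$.

### 3.1 An upper bound for all data

**Lemma 5** *Let $B$ be a ball as in Lemma 3, let $1\le m\le k-1$ be an integer, and let $0<\tau<1$. Let $\nu$ be a probability measure on $B$ giving mass at most $C_0r^{n-m+\tau}$ to every ball of radius $r$. Then, for $\delta>0$ and $0<\lambda\le\frac12$,*

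$$\nu\{\varphi:\ \omega_\varphi(\delta)\ge(2m+1)\lambda\}\le C\,\delta^{1+\tau}\,\lambda^{-(m+1)-(m-1)\tau}\log\frac1\lambda , \tag{8}$$

*where $C$ is independent of $f$, $\delta$ and $\lambda$.*

**Proof:** Let $\Delta$ be the set of $\mathbf t=(t_0,\dots,t_m)\in I^{m+1}$ whose gaps $d_i=t_i-t_{i-1}$ are all at least $\lambda$. For $\mathbf t\in\Delta$ put

$$P_{\mathbf t}=\{\varphi\in B:\ |v_\varphi(t_i)-g(t_i)|\le\delta\ \text{ for }0\le i\le m\}.$$

We estimate $\int_\Delta\nu(P_{\mathbf t})\,d\mathbf t$ from above and from below.

**Step 1:** For $0\le i\le j\le m$,

$$\prod_{0\le l\le j,\ l\ne i}|t_i-t_l|\ \ge\ \prod_{l<i}d_{l+1}\prod_{i<l\le j}d_l=d_1\cdots d_j .$$

Lagrange's formula for divided differences then gives, for $\varphi,\psi\in P_{\mathbf t}$,

$$\big|(v_\varphi-v_\psi)[t_0,\dots,t_j]\big|\le\frac{2(j+1)\delta}{d_1\cdots d_j}.$$

Extend $\mathbf t$ to an element of $I^k$ by repeating $t_m$. Set $r=\delta/(d_1\cdots d_{m-1})$, an empty product being $1$. Since every $d_i$ is less than $2\pi$, the set $T_{\mathbf t}(P_{\mathbf t})$ lies in a box with $m$ sides of length $Cr$, one side of length $Cr/d_m$, and $n-m-1$ sides of length $C$.

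If $r\le1$, this box is covered by $Cd_m^{-1}r^{-(n-m-1)}$ cubes of side $r$. By Lemma 3, the preimage in $B$ of each cube has diameter at most $Cr$. Therefore

$$\nu(P_{\mathbf t})\le C\,\frac{r^{1+\tau}}{d_m}=\frac{C\,\delta^{1+\tau}}{d_m\,(d_1\cdots d_{m-1})^{1+\tau}} .$$

This also holds for $r>1$, because $\nu(P_{\mathbf t})\le1$. Integrating over $t_0\in I$ and $d_1,\dots,d_m\in[\lambda,2\pi]$, we obtain

$$\int_\Delta\nu(P_{\mathbf t})\,d\mathbf t\le C\,\delta^{1+\tau}\lambda^{-(m-1)\tau}\log\frac1\lambda . \tag{9}$$

**Step 2:** Suppose that $\varphi\in B$ and that $S=\{t\in I:|v_\varphi(t)-g(t)|\le\delta\}$ has measure at least $(2m+1)\lambda$. Cut $I$ into consecutive intervals $I_0,\dots,I_{2m}$ with $|S\cap I_l|\ge\lambda$. Each has length at least $\lambda$. Thus every $\mathbf t$ in

$$(S\cap I_0)\times(S\cap I_2)\times\dots\times(S\cap I_{2m})$$

belongs to $\Delta$ and satisfies $\varphi\in P_{\mathbf t}$. This product has measure at least $\lambda^{m+1}$. By Fubini's theorem, the integral in (9) is at least $\lambda^{m+1}$ times the left side of (8). ■

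**Theorem 2** *Let $U$ be a slice of dimension $n$ and order $k$. For every $f\in L^1(M)$ and every $\alpha\in[1/k,1]$,*

$$\dim_H(E_\alpha\cap U)\le n-\gamma(\alpha).$$

*Moreover, $E_1\cap U$ has $n$-dimensional Lebesgue measure zero.*

**Proof:** Countably many balls as in Lemma 3 cover $U$, so it suffices to work in one such ball $B$.

Let $\alpha<1$, with $m$ and $\theta$ as in (1). Then $1\le m\le k-1$. Suppose that $\dim_H(E_\alpha\cap B)>n-\gamma(\alpha)$. Choose $\tau$ with

$$\frac{1-\theta}{1+\theta}<\tau<1,\qquad n-m+\tau<\dim_H(E_\alpha\cap B).$$

By Frostman's lemma, $E_\alpha\cap B$ carries a measure $\nu$ as in Lemma 5. Apply (8) with $\lambda=2^{-j}$ and $\delta=\lambda^{1/\alpha}$. The exponent of $\lambda$ on the right side is

$$(m+\theta)(1+\tau)-(m+1)-(m-1)\tau=\tau(1+\theta)-(1-\theta)>0 .$$

The bounds are thus summable in $j$. By the Borel–Cantelli lemma, $\nu$-almost every $\varphi$ satisfies $2^j\omega_\varphi(2^{-j/\alpha})<2m+1$ for all large $j$. By (7), $\nu(E_\alpha)=0$, a contradiction.

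For $\alpha=1$ the dimension bound is trivial. The functional $\mathcal F$ is the supremum, over measurable $\xi$ with $|\xi|\le1$, of the functions $\varphi\mapsto\int_M\xi\,(u_\varphi-f)\,d\sigma$. Their Hessians are uniformly bounded on $B$, so $\mathcal F+C|\varphi|^2$ is convex on $B$ for some $C$. By Alexandrov's theorem [8, Section 6.4], $\mathcal F|_B$ has a second-order Taylor expansion at almost every point. By the observation following (6), these points lie outside $E_1$. ■

### 3.2 Optimality of the bound

Define the pointwise exponent

$$a_f(\varphi)=\sup\{\alpha\in(0,1]:\varphi\notin E_\alpha\},\qquad\sup\emptyset=0 .$$

**Theorem 3** *Let $U$ be a slice of dimension $n$ and order $k$. There is a dense $G_\delta$ set $\mathcal R\subset L^1(M)$ such that, for every $f\in\mathcal R$ and every nonempty open $O\subset U$,*

$$\dim_H(E_\alpha\cap O)=n-\gamma(\alpha)\qquad\text{for all }\alpha\in[1/k,1],$$

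$$\dim_H\{\varphi\in O:a_f(\varphi)=\alpha\}=n-\gamma(\alpha)\qquad\text{for all }\alpha\in(1/k,1].$$

The construction replaces the data, on a short arc, by pieces of many randomly chosen states. We first fix some terminology.

Let $B$ be a ball as in Lemma 3. Let $\mathcal W$ be the countable family of nonempty finite unions of open balls with rational centres and radii whose closures lie in the interior of $B$. A *kernel* is a finite sum $K(x)=\sum_ic_i|x|^{-s_i}$ with rational $c_i>0$ and rational exponents $s_i\in(0,n)$. Write

$$\mathcal E_K(\mu)=\iint K(\varphi-\psi)\,d\mu(\varphi)\,d\mu(\psi),$$

and let $\mathcal E_s$ denote the energy for $|x|^{-s}$. A set $W\in\mathcal W$ is *$K$-large* if some probability measure $\mu$ with bounded density and compact support in $W$ satisfies $\mathcal E_K(\mu)<1$. We write $\omega^f_\varphi$ to show the dependence on the data.

**Lemma 6** *Let $\alpha\in[1/k,1]$, let $K$ be a kernel whose exponents are less than $n-\gamma(\alpha)$, let $W$ be $K$-large, and let $j\ge1$. Let $\mathcal O$ be the set of $f\in L^1(M)$ for which there are $\delta\in(0,1/j)$ and a $K$-large set $W'$ such that*

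$$\overline{W'}\subset W,\qquad\inf_{\varphi\in W'}\omega^f_\varphi(\delta)>j\delta^\alpha .$$

*Then $\mathcal O$ is open and dense in $L^1(M)$.*

**Proof:** If $\int_I|f-\tilde f|\,dt\le\eta^2$, then $\omega_\varphi^{\tilde f}(\delta+\eta)\ge\omega_\varphi^f(\delta)-\eta$ for every $\varphi$. Hence $\mathcal O$ is open.

To prove density, take $f_0\in L^1(M)$ and an interval $J\subset I$ with $0<|J|\le1$. Let $\mu$ be a measure showing that $W$ is $K$-large. Let $\varepsilon\in(0,1)$ be a constant depending only on $B$, $\alpha$ and $j$, specified in Step 2.

**Step 1: a random measure.** Divide $J$ into $N$ intervals $J_i=[t_i,t_i+\ell)$, where $\ell=|J|/N$, and put $T_i=T_{(t_i,\dots,t_i)}$. For $l<k$, the $l$-th coordinate of $T_i(\varphi)$ is $v_\varphi^{(l)}(t_i)/l!$. Tile $\mathbb R^n$ by half-open boxes with sides

$$r_l=\varepsilon\,\ell^{(1/\alpha-l)_+},\qquad 0\le l\le n-1 .$$

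Their preimages under $T_i$ form a partition $\mathcal P_i$ of $B$ with at most $C/(r_0\cdots r_{n-1})$ nonempty cells.

Independently for each $i$, choose a cell $P_i\in\mathcal P_i$, a cell $P$ being chosen with probability $\mu(P)$. Set

$$\mu_i=\frac{\mu|_{P_i}}{\mu(P_i)},\qquad\mu'=\frac1N\sum_{i=1}^N\mu_i .$$

The expectation of each $\mu_i$ is $\mu$. By independence,

$$\mathbb E\,\mathcal E_K(\mu')\le\mathcal E_K(\mu)+N^{-2}\sum_{i=1}^N\mathbb E\,\mathcal E_K(\mu_i). \tag{10}$$

Let $s$ be an exponent of $K$, and write $s=\kappa\,(n-\gamma(\alpha))$ with $0<\kappa<1$. With $m$ and $\theta$ as in (1), define, for $0\le l\le n-1$,

$$b_l=\kappa\ \text{ if }l\ge m,\qquad b_l=\kappa\,\frac{1-\theta}{1+\theta}\ \text{ if }l=m-1,\qquad b_l=0\ \text{ if }l<m-1 .$$

Then

$$0\le b_l<1,\qquad\sum_lb_l=s,\qquad\sum_lb_l\,(1/\alpha-l)_+=\kappa .$$

In particular, $|z|^{-s}\le\prod_l|z_l|^{-b_l}$ for $z\in\mathbb R^n$. The density of $\mu$ is bounded and the maps $T_i$ are uniformly bi-Lipschitz. Hence, with constants independent of $i$ and $N$,

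$$\begin{aligned}\mathbb E\,\mathcal E_s(\mu_i)&\le\sum_{P\in\mathcal P_i}\ \sup_{\varphi\in P}\int_P|\varphi-\psi|^{-s}\,d\mu(\psi)\\&\le C\prod_{l=0}^{n-1}\frac1{r_l}\int_{-r_l}^{r_l}|z_l|^{-b_l}\,dz_l\ \le\ C\varepsilon^{-s}\ell^{-\kappa}.\end{aligned}$$

Each exponent of $K$ thus contributes $O(N^{\kappa-1})$ to the last term in (10), and that term tends to zero. For every large $N$ we can therefore choose the cells so that $\mathcal E_K(\mu')<1$. The measure $\mu'$ has bounded density and compact support in $W$.

**Step 2: the data.** Choose $\psi_i\in P_i$. Set $f=u_{\psi_i}$ on $J_i$ and $f=f_0$ outside $J$. For $\varphi\in\overline{P_i}$, the function $w=v_\varphi-v_{\psi_i}$ satisfies

$$\frac{|w^{(l)}(t_i)|}{l!}\le\varepsilon\ell^{1/\alpha-l}\quad(l<k),\qquad\|w^{(k)}\|_{\mathcal C(I)}\le C|\varphi-\psi_i|\le C\varepsilon ,$$

by the choice of the cells and Lemmas 1(c) and 3. Since $k\ge1/\alpha$, Taylor's formula gives

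$$|u_\varphi-f|\le C_1\varepsilon\ell^{1/\alpha}\quad\text{on }J_i,$$

where $C_1$ depends only on $B$. We specify $\varepsilon$ by requiring $(2C_1\varepsilon)^{-\alpha}>j$.

Put $\delta=2C_1\varepsilon\ell^{1/\alpha}$, which is less than $1/j$ for large $N$. For all $\varphi$ in a neighbourhood of $\bigcup_i\overline{P_i}$,

$$\omega^f_\varphi(\delta)\ge\ell=(2C_1\varepsilon)^{-\alpha}\delta^\alpha>j\delta^\alpha .$$

Inside this neighbourhood choose $W'\in\mathcal W$ with $\operatorname{supp}\mu'\subset W'$ and $\overline{W'}\subset W$. It is $K$-large, so $f\in\mathcal O$. Finally,

$$\|f-f_0\|_{L^1(M)}\le\int_J\Big(|f_0|+|u_*|+\sup_{\psi\in B}\|v_\psi\|_{\mathcal C(I)}\Big)\,d\sigma ,$$

which is as small as we wish if $J$ is short enough. ■

**Proof of Theorem 3:** Cover $U$ by the interiors of countably many balls $B$ as in Lemma 3. Let $\mathcal R$ be the intersection of the sets $\mathcal O$ of Lemma 6 over these balls and all admissible $\alpha,K,W,j$ with $\alpha$ rational and $j$ an integer. By Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set.

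Fix $f\in\mathcal R$, $\alpha\in[1/k,1]$ and $O$. Choose one of the balls $B$ and a set $W_0\in\mathcal W$ with $W_0\subset O$. Choose nondecreasing sequences of rationals with

$$\frac1k\le\alpha_j\le\alpha,\qquad\alpha_j\to\alpha,\qquad0<s_j<n-\gamma(\alpha_j),\qquad s_j\to n-\gamma(\alpha).$$

Start with $K_0=0$, and suppose that $W_{j-1}$ is $K_{j-1}$-large. A measure on $B$ with bounded density has finite $s_j$-energy. So $W_{j-1}$ is still large for $K_j=K_{j-1}+c_j|x|^{-s_j}$ if the rational number $c_j>0$ is small enough. Since $f\in\mathcal R$, there are $\delta_j\in(0,1/j)$ and a $K_j$-large set $W_j$, with $\overline{W_j}\subset W_{j-1}$, such that

$$\omega^f_\varphi(\delta_j)>j\delta_j^{\alpha_j}\ge j\delta_j^\alpha\qquad\text{for all }\varphi\in W_j .$$

By (6), the compact set $Q=\bigcap_j\overline{W_j}=\bigcap_jW_j$ lies in $E_\alpha\cap O$.

Let $\nu_j$ be a probability measure on $W_j$ with $\mathcal E_{K_j}(\nu_j)<1$, and let $\nu$ be a weak limit point of this sequence. Then $\nu(Q)=1$. By lower semicontinuity of the energies, $\mathcal E_{s_i}(\nu)\le1/c_i$ for every $i$. Thus $\nu$ vanishes on all Borel sets of dimension less than $n-\gamma(\alpha)$. Together with Theorem 2, this proves the first formula.

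Now let $\alpha>1/k$. Since $\gamma$ is strictly decreasing, Theorem 2 gives $\nu(E_{\alpha'})=0$ for $1/k\le\alpha'<\alpha$. Hence $a_f=\alpha$ holds $\nu$-almost everywhere, which gives the lower bound in the second formula. The upper bound is trivial if $\alpha=1$. If $\alpha<1$, it follows from Theorem 2 and the continuity of $\gamma$, because $\{a_f=\alpha\}\subset E_{\alpha''}$ for every $\alpha''\in(\alpha,1]$. ■

## 4 The case of exact data

Let $f=u_{\varphi_{inv}}|_M$ with $\varphi_{inv}\in\mathcal U$. For $\varphi\ne\varphi_{inv}$, the residual $w_\varphi=v_\varphi-v_{\varphi_{inv}}$ is analytic on $I$ and not identically zero, by (2) and Lemma 1. Let $p(\varphi)$ be the largest multiplicity of its zeros in $I$, with $p(\varphi)=1$ if it has none.

**Theorem 4** *For these data:*

*(a) $\mathcal F$ is of class $\mathcal C^1$ on $\mathcal U\setminus\{\varphi_{inv}\}$ and is not Gâteaux differentiable at $\varphi_{inv}$.*

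*(b) Near each $\varphi\ne\varphi_{inv}$, the derivative $D\mathcal F$ is Hölder continuous with exponent $1/p(\varphi)$. Moreover, $a_f(\varphi)=1/p(\varphi)$.*

*(c) Let $p\geq1$ be an integer. If $\varphi-\varphi_{inv}\neq0$ has at most $p$ sign changes, then $p(\varphi)\le p$. Every neighbourhood of $\varphi_{inv}$ contains a coefficient $\varphi$ with $p(\varphi)=p$.*

**Proof:** Here $N_f=\{\varphi_{inv}\}$, so (a) follows from Theorem 1.

(b) Let $p=p(\varphi)$. By compactness and Lemma 1(c), there are $c>0$, a neighbourhood of $\varphi$ and a finite cover of $I$ by intervals with the following property. On each interval, for some $0\le j\le p$, we have $|w_\psi^{(j)}|\ge c$ for all $\psi$ in that neighbourhood.

If $j=0$, the set $\{|w_\psi|\le\delta\}$ misses the interval for $\delta<c$. If $j\ge1$, its measure in the interval is at most $C_j(\delta/c)^{1/j}$, by the one-dimensional sublevel set estimate [4]. Thus $\omega_\psi(\delta)\le C\delta^{1/p}$ uniformly for $\psi$ near $\varphi$. Estimate (4) gives the Hölder continuity, and (6) gives $a_f(\varphi)\ge1/p$.

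If $p\ge2$, a zero of multiplicity $p$ gives $\omega_\varphi(\delta)\ge c\delta^{1/p}$ for small $\delta$. Hence $a_f(\varphi)\le1/p$ by (6). For $p=1$ this inequality holds by definition.

(c) The first assertion follows from (2), Lemma 1(a) and Lemma 2. For the second, let $V$ be the space of polynomials of degree at most $p$ in arc length, and fix $t_0\in I$. By Lemma 3, the map

$$\varphi\longmapsto\big(w_\varphi(t_0),w_\varphi'(t_0),\dots,w_\varphi^{(p)}(t_0)\big)$$

is a diffeomorphism from a neighbourhood of $\varphi_{inv}$ in $\varphi_{inv}+V$ onto a neighbourhood of $0$ in $\mathbb R^{p+1}$. For small $\varepsilon\ne0$, let $\varphi$ be the preimage of $(0,\dots,0,\varepsilon)$. Then $w_\varphi$ has a zero of multiplicity $p$ at $t_0$, and the first assertion gives $p(\varphi)=p$. ■

**Conclusion:** Differentiability of the planar $L^1$-tracking functional does not require exact data: arbitrary integrable data produce at most countably many exceptional coefficients. In every slice of order at least $1/\alpha$, the points where $\mathcal F$ is not $\mathcal C^{1,\alpha}$ have codimension at least $\gamma(\alpha)$. This cannot be improved, even for data arbitrarily close in $L^1$ to exact data. Slices of smaller order are not covered by Theorems 2 and 3, and our zero count is specific to the plane.
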